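# A short proof of the quadratic Newton estimate on manifolds, and the self-concordance hypothesis it needs

Claude

*Autonomous unpublished manuscript*

**Abstract** Jiang, Moore and Ji stated that a damped Newton step for a self-concordant function on a manifold takes the Newton decrement from $\lambda$ to at most $2\lambda^2$. Their proof uses a bound on the third covariant differential in three independent directions. Assuming that bound, we prove the estimate from one linear differential inequality, without comparing Hessians at different points. Some such assumption is necessary. Under self-concordance along geodesics alone, which is the hypothesis originally printed, the estimate fails with any constant for suitable complete symmetric connections with unique geodesics. Under this weaker hypothesis, on a geodesically convex domain, we prove the bound $2\lambda^{3/2}$ for $\lambda\le 1/2$, whose exponent is optimal. When a minimal point exists, we also recover the original explicit $O(-\ln\epsilon)$ iteration bound. All functions are assumed closed, with positive definite Hessian.

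**Keywords** Self-concordant functions · Damped Newton method · Newton decrement · Affine connections · Geodesics

## 1 Introduction

The self-concordant functions of Nesterov and Nemirovskii [2] allow Newton's method to be analyzed with absolute constants. Jiang, Moore and Ji [1] carried this analysis to manifolds with a symmetric affine connection. Their main result [1, Theorem 4] says that the Newton decrements of the damped Newton iterates satisfy

$$\lambda(p_{k+1})\le 2\lambda(p_k)^2. \tag{1}$$

The hypothesis of this result requires care. Definition 1 of [1] bounds $\nabla^3f(X,X,X)$; we call this condition (G). The proof of (1) uses the corresponding bound on $\nabla^3f(X,Y,W)$, which we call (S). Property 1 of [1] asserts that (G) implies (S). This is true for flat connections, but Hirai, Nieuwboer and Walter [4] showed that curvature makes (S) strictly stronger. They proved quadratic convergence on Riemannian manifolds under (S); see also Hirai [5], and Ji [6] for earlier work under (G).

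The usual proofs of quadratic convergence follow a common plan. After bounding the speed of the step, they compare the Hessians along it in all directions, integrate the comparison to bound the new gradient in the old norm, and then pass to the new norm. This is the plan of [1], and [4] also rests on a Hessian comparison. The shortest proof of (1) known to us, the Euclidean one of Dvurechensky and Nesterov [7, Theorem 2], follows the same plan.

Our proof keeps only the bound on the speed. We subtract the remaining part of the step from the current Newton vector and differentiate the length of the difference. One integration gives (1). The same formula gives the full-step estimate of [4, Theorem 1.2]. The closest idea is due to Hildebrand [8, 9], who follows the normalized gradient and the minimizer of the quadratic model along a Euclidean step, and finds the exact worst case by optimal control. What we add is that a single length obeys a linear differential inequality, which already gives (1) on any manifold.

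We also show that [1, Theorem 4], read with (G) as its only self-concordance hypothesis, is false. It therefore cannot be proved in that form, and we determine the exponent that holds instead.

Section 2 fixes the setting, and Sect. 3 contains the one-dimensional estimates. The short proof is in Sect. 4 and depends only on Lemma 1. Section 5 treats the algorithm, including what remains true under (G). Section 6 gives the counterexample.

## 2 Assumptions and notations

The following is assumed throughout, as in [1].

**Assumption 1** $M$ is a finite-dimensional smooth manifold with a geodesically complete, symmetric (torsion-free) affine connection $\nabla$. The function $f$ is three times differentiable on an open set $D\subseteq M$, its graph is closed in $M\times\mathbb R$, and $\nabla^2f$ is positive definite.

Closedness is used only in this form: if $q_j\in D$ converge to $q\in M$ and the values $f(q_j)$ are bounded, then $q\in D$.

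We write

$$\langle X,Y\rangle=\nabla^2f(X,Y),\qquad |X|=\langle X,X\rangle^{1/2},\qquad \nabla^3f(X,Y,W)=(\nabla_X\nabla^2f)(Y,W),$$

all taken at the base point of the vectors. The last form is symmetric in $Y$ and $W$. A prime on a vector field along a curve denotes its covariant derivative. The curvature tensor is $R$, and

$$\omega(s)=s-\ln(1+s),\qquad s>-1.$$

Statements about the global minimum need a further assumption, which will be named when it is used.

**Assumption 2** Any two points of $D$ are joined by a geodesic in $D$.

This is used tacitly in the proof of [1, Theorem 2]. Without it, logarithmic barriers on two disjoint intervals would contradict uniqueness of the minimal point.

## 3 Self-concordant functions

**Definition 1** The function $f$ is *self-concordant along geodesics* if

$$|\nabla^3f(X,X,X)|\le 2|X|^3, \tag{G}$$

and *self-concordant* if

$$|\nabla^3f(X,Y,W)|\le 2|X|\,|Y|\,|W|, \tag{S}$$

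for all $p\in D$ and $X,Y,W\in T_pM$.

This is the terminology of [4]. For a symmetric trilinear form on a Euclidean space, the two bounds are equivalent [2, Proposition 9.1.1]. The obstruction to symmetry is the Ricci identity

$$\nabla^3f(X,Y,W)-\nabla^3f(Y,X,W)=-df(R(X,Y)W). \tag{2}$$

The next lemma is the classical one-dimensional estimate [2, 3].

**Lemma 1** *Assume (G). Let $p\in D$, $X\in T_pM$, $\rho=|X|$, $\gamma(t)=\exp_p tX$ and $V=\gamma'$. Then $\gamma(t)\in D$ whenever $t\ge0$ and $\rho t<1$. If $\gamma([0,t])\subset D$, then*

$$\frac{\rho}{1+\rho t}\le |V(t)|\le\frac{\rho}{1-\rho t}, \tag{3}$$

$$\omega(\rho t)\le f(\gamma(t))-f(p)-t\,df(X)\le\omega(-\rho t), \tag{4}$$

*where the upper bounds require $\rho t<1$.*

*Proof* We may assume $X\ne0$. The function $u=f\circ\gamma$ has $u''=|V|^2$ and $u'''=\nabla^3f(V,V,V)$. So (G) says that the derivative of $1/|V|$ lies in $[-1,1]$, which gives (3). Integrating $u''$ twice gives (4). If $\gamma$ first left $D$ at a time $t<1/\rho$, then $u$ would be bounded on $[0,t)$ by (4), contrary to closedness. □

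## 4 Newton decrement

**Definition 2** The *Newton vector* $N(p)\in T_pM$ and the *Newton decrement* $\lambda(p)$ are given by

$$\langle N(p),Y\rangle=-df(Y)\quad\text{for all }Y\in T_pM,\qquad \lambda(p)=|N(p)|. \tag{5}$$

By the Cauchy–Schwarz inequality, $\lambda(p)=\max_{|Y|=1}|df(Y)|$. Thus $N$ and $\lambda$ are the $X_N$ and $\lambda_f$ of [1].

**Theorem 1** *Assume (G). Let $p\in D$, $\lambda=\lambda(p)$, $0<T\le1$ and $\lambda T<1$. Then $\gamma(t)=\exp_p tN(p)$ lies in $D$ for $0\le t\le T$. If (S) holds at the points of this segment, then*

$$\lambda(\gamma(T))\le\frac{(1-T)\lambda}{1-\lambda T}+\left(\frac{\lambda T}{1-\lambda T}\right)^2. \tag{6}$$

*For the damped step $T=1/(1+\lambda)$, with $\lambda$ of any size, the right side equals $2\lambda^2$.*

*Proof* The segment lies in $D$ by Lemma 1. Along it put $V=\gamma'$, $C=\nabla^3f(V,\cdot,\cdot)$ and

$$Z(t)=N(\gamma(t))-(T-t)V(t).$$

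Then $|Z(0)|=(1-T)\lambda$ and $|Z(T)|=\lambda(\gamma(T))$.

Differentiating (5) along $\gamma$ gives $\langle N',Y\rangle+C(N,Y)=-\langle V,Y\rangle$. Since $Z'=N'+V$, this reads $\langle Z',Y\rangle=-C(N,Y)$. Hence

$$(|Z|^2)'=C(Z,Z)-2C(N,Z)=-C\big(Z+2(T-t)V,\,Z\big),$$

and (S) yields

$$|Z|'\le |V|\,|Z|+2(T-t)|V|^2. \tag{7}$$

Zeros of $Z$ do no harm. By (S), the derivatives of $Z$ and of $\nabla^2f$ along the segment are bounded, so $|Z|$ is Lipschitz. At a zero, its derivative vanishes if it exists. Thus (7) holds almost everywhere and may be integrated.

By (3), $|V|\le\lambda/(1-\lambda t)$. Therefore

$$\big((1-\lambda t)|Z|\big)'\le\frac{2(T-t)\lambda^2}{1-\lambda t}\le\frac{2(T-t)\lambda^2}{1-\lambda T}.$$

Integration over $[0,T]$ gives (6). If $T=1/(1+\lambda)$, then $1-\lambda T=T$ and $1-T=\lambda T$, so both terms in (6) equal $\lambda^2$. □

For $\lambda<1$ and $T=1$, (6) is the familiar full-step bound $(\lambda/(1-\lambda))^2$.

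## 5 The damped Newton algorithm

We begin with existence of the minimal point and the error bounds of [1, Theorems 2 and 3]. These, and the descent inequality below, follow by the standard Euclidean arguments [3], which we include for completeness.

**Theorem 2** *Assume (G) and Assumption 2, and let $\lambda=\lambda(p)<1$ for some $p\in D$. Then $f$ has a unique minimal point $p^\star$. If $X$ is the initial velocity of a geodesic $[0,1]\to D$ from $p$ to $p^\star$, then*

$$f(p)-f(p^\star)\le\omega(-\lambda),\qquad |X|\le\frac{\lambda}{1-\lambda}. \tag{8}$$

*Proof* Join $p$ to any $q\in D$ by a geodesic $[0,1]\to D$ with initial velocity $X$, and let $\rho=|X|$. By (4),

$$f(q)-f(p)\ge\omega(\rho)-\lambda\rho.$$

The right side has minimum $-\omega(-\lambda)$ and tends to infinity with $\rho$. A minimizing sequence therefore has bounded values and bounded vectors $X$. By closedness, a subsequence converges to a minimal point $p^\star\in D$, and the first bound follows. Since $df$ vanishes at $p^\star$, (4) based at $p^\star$ gives uniqueness.

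Finally, for the geodesic from $p$ to $p^\star$, (3) gives

$$\lambda\rho\ge-df(X)=\int_0^1|V|^2\,dt\ge\frac{\rho^2}{1+\rho},$$

which is the second bound. □

**Algorithm 1** *(Damped Newton algorithm [1])* Choose $p_0\in D$. For $k\ge0$ put

$$\lambda_k=\lambda(p_k),\qquad p_{k+1}=\exp_{p_k}\frac{N(p_k)}{1+\lambda_k}.$$

**Theorem 3** *Under (G), the iterates stay in $D$ and*

$$f(p_{k+1})\le f(p_k)-\omega(\lambda_k). \tag{9}$$

*Under (S), moreover, $\lambda_{k+1}\le2\lambda_k^2$ for every $k$.*

*Proof* Only (9) is not contained in Theorem 1. With $T=1/(1+\lambda_k)$, (4) bounds the change in $f$ by $-T\lambda_k^2+\omega(-T\lambda_k)=-\omega(\lambda_k)$. □

This completes the proof of the main result under (S). The rest of the paper concerns (G) alone. Dvurechensky and Nesterov [7, Theorem 3] observed, in Euclidean space, that (8) and (9) already force superlinear convergence. Their observation does not need (S), and we use it quantitatively.

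**Theorem 4** *Assume (G) and Assumption 2, and let $f$ have a minimal point $p^\star$.*

(1) *If $\lambda_k\le1/2$, then $\lambda_{k+1}\le2\lambda_k^{3/2}$.*

(2) *For $0<\epsilon<1/2$, the first index $K$ with $\lambda_K\le\epsilon$ satisfies*

$$K\le\frac{f(p_0)-f(p^\star)}{\omega(1/2)}+\log_2\frac1\epsilon. \tag{10}$$

Inequality (10) is the final complexity bound of [1, Remark 1], with the same constants.

*Proof* Put $\delta_k=f(p_k)-f(p^\star)$. By (9), $\omega(\lambda_k)\le\delta_k$. If $\lambda_k=0$, then $p_k=p^\star$ and the iteration stays there. For $0<\lambda=\lambda_k\le1/2$ let

$$g=\omega(-\lambda)-\omega(\lambda)=2\left(\frac{\lambda^3}{3}+\frac{\lambda^5}{5}+\cdots\right)\le\frac23\lambda^3+\frac4{15}\lambda^4.$$

By (8) and (9),

$$\delta_{k+1}\le\delta_k-\omega(\lambda)\le \frac{g\,\delta_k}{\omega(-\lambda)}\le g.$$

Since $\omega(-\lambda)\ge\lambda^2/2+\lambda^3/3$, we obtain

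$$\delta_{k+1}\le\tfrac45\lambda^3,\qquad \delta_{k+1}\le\tfrac43\lambda\,\delta_k. \tag{11}$$

(1) For $s=2\lambda^{3/2}<3/4$ we have

$$\omega(s)\ge s^2/2-s^3/3\ge s^2/4=\lambda^3\ge\delta_{k+1}\ge\omega(\lambda_{k+1}).$$

As $\omega$ is increasing on $[0,\infty)$, the claim follows.

(2) Let $c=\omega(1/2)$, so that $c<1/10$. The ratio $\omega(s)/s^2=\int_0^1 v(1+sv)^{-1}dv$ is decreasing, whence $\omega(s)\ge4cs^2$ on $[0,1/2]$. We claim that the increasing function

$$\Phi(\delta)=4^{\delta/c}\min\{10\delta,1\}$$

satisfies $\Phi(\delta_{k+1})\le\Phi(\delta_k)/4$.

For $\lambda_k\ge1/2$ this follows from (9). Otherwise put $x=2\lambda_k$. By (9), a step multiplies the first factor of $\Phi$ by at most $4^{-x^2}$. By (11), it multiplies the second by at most $\max\{x^3,2x/3\}$. This maximum is at most $4^{x^2-1}$, because for $0<x\le1$

$$3\ln x\le\tfrac32(x^2-1)\le(x^2-1)\ln4,\qquad 16^{x^2}\ge e\,x^2\ln16\ge(8x/3)^2.$$

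The claim follows, and so $\Phi(\delta_k)\le4^{\delta_0/c-k}$. On the other hand, $\lambda_k>\epsilon$ implies

$$\Phi(\delta_k)\ge\Phi(\omega(\epsilon))\ge(1+5\epsilon^2)\cdot5\epsilon^2\left(1-\tfrac23\epsilon\right)\ge4\epsilon^2.$$

Every such $k$ therefore satisfies $k+1\le\delta_0/c+\log_2(1/\epsilon)$, which proves (10). □

**Remark 1** Once $\lambda_k\le1/8$, part (1) gives $4\lambda_{k+1}\le(4\lambda_k)^{3/2}$. Under the hypotheses of Theorem 4, the dependence on the precision is thus in fact $O(\ln\ln(1/\epsilon))$.

**Remark 2** For a fixed $f$ of class $C^3$ satisfying (G), estimate (1) still holds asymptotically near a minimal point $p^\star$. By (2), $\nabla^3f$ is symmetric at $p^\star$, so (S) holds there. For any $\sigma>1$, the function $\sigma^2f$ then satisfies (S) near $p^\star$. It has the same Newton vector as $f$, and decrement $\sigma\lambda$. Applying (6) to it with $T=1/(1+\lambda_k)$ gives $\lambda_{k+1}\le(1+\sigma+o(1))\lambda_k^2$ as $p_k\to p^\star$. Hence $\lambda_{k+1}\le(2+o(1))\lambda_k^2$. The next section shows that this is not uniform in the function and the connection.

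## 6 An illustrative example

**Theorem 5** *There is a constant $\kappa>0$ with the following property. For every large integer $n$ there are a smooth, complete, symmetric connection on $\mathbb R^2$, with exactly one geodesic between any two points, and a smooth function $f$ on $\mathbb R^2$ satisfying Assumptions 1 and 2 and (G), such that for some starting point*

$$\lambda_0=n^{-2},\qquad \lambda_1\ge\kappa n^{-3}.$$

*Thus the printed hypotheses of [1] imply no bound $\lambda_1\le L\lambda_0^\beta$ with absolute constants $L$ and $\beta>3/2$, even for small $\lambda_0$.*

The construction uses a ripple of height $n^{-2}$ and angular frequency $n$. Condition (G) sees only its height, whereas the Newton step is deflected by its slope, of order $n^{-1}$.

*Proof* Use polar coordinates $(r,\theta)$. Fix a smooth function $\chi(r)\ge0$, not identically zero, with support in $(1/2,1)$. Put

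$$A=1+a\,n^{-2}\chi(r)\sin n\theta,\qquad B=r^2+r^4,\qquad F=\tfrac12r^2,\qquad f=n^{-4}F.$$

The constant $a>0$ will be taken small, independently of $n$. Define a symmetric connection by its geodesic equations

$$r\,r''=(A-1)r'^2+B\theta'^2,\qquad 2B\,\theta''=-A_\theta\,r'^2-\left(B_r+\frac{2AB}{r}\right)r'\theta'. \tag{12}$$

Near the origin $A=1$, and in Cartesian coordinates (12) reads

$$x''=\frac{b\,\big(b\,x-(x')^\perp\big)}{1+r^2},\qquad b=x^\perp\cdot x',$$

where $\perp$ is rotation by $\pi/2$. So the connection is smooth on the whole plane.

*Step 1: condition (G).* Along any geodesic, (12) gives

$$F''=A\,r'^2+B\,\theta'^2,\qquad F'''=\left(A_r+\frac{2A(A-1)}{r}\right)r'^3. \tag{13}$$

The terms containing $A_\theta$ have cancelled. Take $a$ so small that $A\ge1/2$ and the coefficient of $r'^3$ has modulus at most $n^{-2}/2$. Then $F''$ is at least half the squared Euclidean speed, so the Hessian is positive definite. Moreover,

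$$|F'''|\le n^{-2}|r'|\,F''\le2n^{-2}(F'')^{3/2}. \tag{14}$$

This is (G) for $f=n^{-4}F$. At the origin these conclusions hold by continuity.

*Step 2: completeness.* Along a nonconstant geodesic, $F$ is strictly convex, so $r$ has at most two intervals of monotonicity. By (13) and (14), $|(\ln F'')'|$ is at most $|r'|$ in the annulus $1/2\le r\le1$ and vanishes outside it. Hence $F''$ changes by a factor of at most $e$ along the whole geodesic. The Euclidean speed is therefore bounded, and the connection is complete. Also

$$F(\exp_pX)\ge F(p)+dF(X)+\frac1{2e}\nabla^2F(X,X),$$

so every map $\exp_p$ is proper.

*Step 3: uniqueness of geodesics.* For $a=0$ the nonzero Christoffel symbols are $\Gamma^r_{\theta\theta}=-P$ and $\Gamma^\theta_{r\theta}=\Gamma^\theta_{\theta r}=Q$, where

$$P=r+r^3,\qquad Q=\frac1r+\frac{r}{2(1+r^2)}.$$

The Ricci tensor is then

$$-(Q_r+Q^2)\,dr^2+(PQ-P_r)\,d\theta^2=-\frac{3(2+r^2)}{4(1+r^2)^2}\,dr^2-\frac32r^2\,d\theta^2,$$

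which is negative definite. The function $A-1$ is supported in the annulus, and it is $O(a)$ together with its derivatives up to order two, uniformly in $n$. By (12), the Christoffel symbols thus change by $O(a)$ in $C^1$, and only in the annulus. For small $a$ we therefore still have $\mathrm{Ric}(X,X)\le0$ everywhere.

Let $J$ be a Jacobi field along a nonconstant geodesic, with $J(0)=J(1)=0$. In a parallel frame $(V,E)$, where $V$ is the velocity, write $J=hV+jE$. The $E$-component of $J''+R(J,V)V=0$ is

$$j''+\mathrm{Ric}(V,V)\,j=0.$$

So $j^2$ is convex and vanishes at both ends, whence $j=0$. Then $h''=0$, and $h=0$ as well. Thus $\exp_p$ is a local diffeomorphism. Being proper, it is a covering of the simply connected plane, hence a diffeomorphism.

*Step 4: the Newton step.* Wherever $A=1$, we have $N=-r\,\partial_r$ and $\lambda=n^{-2}r$. Start at the point $p_0$ with $r=1$, $\theta=0$, so that $\lambda_0=n^{-2}$. Along $\gamma(t)=\exp_{p_0}tN(p_0)$ put $\eta=n\theta$. Equations (12) become

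$$r\,r''=n^{-2}\big(a\chi\sin\eta\;r'^2+B\eta'^2\big),$$

$$2B\,\eta''=-a\chi\cos\eta\;r'^2-\left(B_r+\frac{2AB}{r}\right)r'\eta',$$

with $A=1+an^{-2}\chi\sin\eta$ and initial values $(r,r',\eta,\eta')=(1,-1,0,0)$.

For $r>0$ this system depends smoothly on the parameter $n^{-2}$, including at the value $0$. As $n\to\infty$, its solutions converge in $C^1[0,2/3]$ to the solution of

$$r=1-t,\qquad \big(r\sqrt B\,\eta'\big)'=-\frac{a\,r\chi(r)\cos\eta}{2\sqrt B}.$$

This limit has $\eta=O(a)$. For small $a$ it therefore has $\cos\eta>0$, and so $\eta'(2/3)<0$. Fix $a$ meeting all the smallness conditions above. Then, at $t=2/3$,

$$r\to\tfrac13,\qquad r'\to-1,\qquad n\theta'\to\text{a nonzero limit}. \tag{15}$$

As long as $\gamma$ stays in the disc $F<1/8$, (13) gives $F'''=0$. There $F\circ\gamma$ equals its quadratic Taylor polynomial at $t=2/3$. By (15), this polynomial tends to $(1-t)^2/2$, which is at most $1/18$ on $[2/3,1]$. For large $n$, the geodesic thus stays in the disc throughout $[2/3,1]$.

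The minimum of the polynomial over $\mathbb R$ is

$$\left.\left(F-\frac{F'^2}{2F''}\right)\right|_{t=2/3}=\left.\frac{r^2B\,\theta'^2}{2F''}\right|_{t=2/3}\ge\frac{\kappa^2}{2n^2}$$

for some $\kappa>0$ and all large $n$, again by (15). The damped step ends at $T=1/(1+n^{-2})\in[2/3,1]$. Hence $r(T)\ge\kappa/n$, and $\lambda_1=n^{-2}r(T)\ge\kappa n^{-3}$. □

## 7 Conclusions

Under the three-direction bound (S), on which the argument of [1] relies, the estimate $\lambda_{k+1}\le2\lambda_k^2$ follows from the speed bound (3) and the single differential inequality (7).

Under (G) alone, on a geodesically convex domain, the existence theorem, the error bounds and the iteration bound (10) remain valid, but the best uniform exponent is $3/2$. The counterexample lies in the class of symmetric affine connections for which [1] is stated. We do not claim that it is Riemannian, and we leave open whether (G) gives a uniform quadratic bound for Levi-Civita connections.
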